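# Spiking Threshold and the Direction of Recall in Serial Learning

Claude

*Autonomous unpublished manuscript*

The serial learning network of Grossberg and Pepe is asked to recite the list it has learned: one end is cued, every item must fire in order, and activity must then die out. We treat the purely excitatory network, with associations learned from zero in the bare field at a positive threshold and frozen during recall. At a fixed feedback gain, one range of cues can work for all list lengths in at most one direction, and the gains that allow this are found exactly. For all gains up to the onset of runaway excitation, the least effective cue has order $1$, $L^{3/2}$, $L^4$, $L^{1/2}e^{\theta L}$ or $L^3e^{\theta L}$ in the list length $L$. If items arrive at least once per half-life of a trace, raising the threshold turns forward recital into backward recital. At sufficiently rapid presentation, every threshold at which primacy dominates recency in long lists lies on the backward side. For suitable gains and thresholds near the peak of the trace, backward recital is also proved for associations learned by the full nonlinear network.

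**KEY WORDS:** Serial learning; spiking thresholds; backward recall; primacy vs. recency; remote associations; inverted U; convective instability.

## 1. INTRODUCTION

This paper asks whether a network that has learned a list can say it back, and in which direction.

Grossberg⁽¹⁾ and Grossberg and Pepe⁽²⁾ computed the associations that a serial presentation leaves in a network $\mathcal M$. In Ref. 2, raising the spiking threshold $\Gamma$ removes remote forward associations and spares the backward ones. Primacy then overtakes recency, as it does in normal subjects. Learning is measured there by relative associational strength, and no recall trial is run.

We run one, using the network's own activity equation with the associations held fixed. The asymmetry that produces primacy turns out to oppose forward recall. Each item is always associated most strongly with its successor, but the many weaker backward associations can together outweigh this link. A network shown $ABC\cdots Z$ then says $Z\cdots CBA$ in response to a bounded cue. Forward recital needs a cue that is exponentially large, or exponentially well tuned, in the length of the list.

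Several earlier results bear on this question.

- Haga and Fukai⁽³⁾ showed computationally that Hebbian learning combined with short-term synaptic plasticity can bias connections against the order of firing. Their mechanism is the closest analog of ours.
- Farrell and Pehlevan⁽⁴⁾ related the tempo of replay to the Hebbian kernel.
- Faye, Fouilhé and VanRullen⁽⁵⁾ found the direction and speed of propagation in linear neural chains.
- Alamia *et al.*⁽⁶⁾ studied fronts in nonlinear chains and found stimulus thresholds numerically. Faye and Kilpatrick⁽⁷⁾ determined ignition thresholds for fronts in neural fields.
- Our two critical gains are instances of the classical thresholds of convective and absolute instability.⁽⁸⁾

Thus the linear principle that a first moment sets a direction of drift is known. Theorem 1 treats the nonlinear delayed system on a finite list, with return to rest required. It gives the exact order of the least cue, including all critical cases, and it rules out robust recital at higher gains. Theorems 2 and 3 tie the direction to the spiking threshold and to primacy.

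Like the equations of Ref. 2, ours contain no lateral inhibition. An ideal readout that always chose the strongest association would recite forward. Our results show that such a readout can change the direction of recall, and not only its accuracy.

## 2. THE LEARNING NETWORK AND ITS RECALL TRIALS

The items $r_1,\dots,r_L$, $L\ge2$, are represented by cells $v_1,\dots,v_L$. The traces $x_k$ and associations $z_{jk}$, $j\ne k$, obey

$$\dot x_k=-\alpha x_k+\beta\sum_{j\ne k}[x_j(t-\tau)-\Gamma]^+z_{jk}+J(t-(k-1)\tau), \tag{1}$$

$$\dot z_{jk}=\delta\,[x_j(t-\tau)-\Gamma]^+x_k, \tag{2}$$

with $\alpha,\beta,\delta,\tau>0$. Put

$$\chi(t)=\int_{-\infty}^te^{-\alpha(t-s)}J(s)\,ds,\qquad A=\int e^{\alpha s}J(s)\,ds,\qquad q=e^{-\alpha\tau}.$$

The following conditions hold throughout:

(a) all traces and associations are initially zero;

(b) $J$ is bounded and measurable, positive on $(0,\lambda)$ with $\lambda<\tau$, and zero elsewhere;

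(c) $0<\Gamma<\chi^*=\max\chi$.

Reference 2 starts the associations at $\epsilon>0$. Condition (a) is the limit in which learning swamps this initial value. For $t\geq0$ we have $\chi(t)\le Ae^{-\alpha t}$, with equality exactly when $t\ge\lambda$. The *bare field* is the system obtained by omitting the sum in (1) during learning.

**Definition.** In a *forward recall trial* the associations are frozen and the term $J$ is removed from (1). The network is at rest until $t=0$, when $x_1$ is set to $a\Gamma$. The number $a>1$ is the *cue*. A cell *fires* when its trace exceeds $\Gamma$. The trial is a *recital* if every cell fires, the first firing times are strictly increasing along the list, and all traces tend to zero.

Backward recital is defined in the same way, starting from $v_L$. Let $R_L^+$ and $R_L^-$ be the sets of cues that produce forward and backward recital, and let $a_L^\pm=\inf R_L^\pm$.

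Positive constants $c,C$, and the constants implied by $\asymp$, may depend on the parameters of the network but not on $L$ or the cue.

## 3. COMPUTATION OF THE LEARNED ASSOCIATIONS

In the bare field, $z_{jk}(\infty)=\delta K_{k-j}$, where $K_0=0$ and

$$K_d=\int[\chi(t)-\Gamma]^+\chi(t-(d-1)\tau)\,dt,\qquad d\ne0. \tag{3}$$

**Lemma 1.** $K_1>K_d$ for all $d\ne1$. The sequence $K_1,K_2,\dots$ decreases strictly until it reaches zero, which it does after finitely many terms. For $m\ge1$, $K_{-m}=q^{m-1}K_{-1}$. Moreover, $q^2\le K_{-1}/K_1<q^2e^{\alpha\lambda}$.

*Proof.* Let $\Phi(y)=\frac12([y-\Gamma]^+)^2$. By convexity,

$$\Phi(\chi(t+u))-\Phi(\chi(t))\ge[\chi(t)-\Gamma]^+\{\chi(t+u)-\chi(t)\}.$$

The inequality is strict where $\chi(t)>\Gamma$ and $\chi(t+u)\ne\chi(t)$. For $u\neq0$ such $t$ exist, since $\{\chi>\Gamma\}$ is bounded. Integration gives

$$\int[\chi(t)-\Gamma]^+\chi(t+u)\,dt<K_1,\qquad u\ne0.$$

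This proves the first claim. For $u\ge\lambda$ the integral equals $e^{-\alpha u}\int[\chi-\Gamma]^+Ae^{-\alpha t}dt$, which is at least $e^{-\alpha u}K_1$. Taking $u=(m+1)\tau$ and $u=\lambda$ gives the claims about $K_{-m}$. Finally, for $d\ge2$,

$$K_d=\int_0^\infty[Aq^{d-1}e^{-\alpha t}-\Gamma]^+\chi(t)\,dt.\qquad∎$$

The function $\hat K(\theta)=\sum_dK_de^{\theta d}$ is strictly convex on $(-\alpha\tau,\infty)$ and tends to infinity at both ends. Define the *drift* and two critical gains by

$$V=\sum_d dK_d,\qquad \beta_1=\frac{\alpha}{\delta\hat K(0)},\qquad \beta_2=\frac{\alpha}{\delta\min\hat K}. \tag{4}$$

Then $\beta_1\le\beta_2$, with equality exactly when $V=0$.

The drift can be read from the bowed curve. The relative strengths $y_{jk}=z_{jk}/\sum_mz_{jm}$ of Ref. 2 satisfy $1/y_{j,j+1}=D-B_j-E_{L-j}$, where

$$D=\frac{\hat K(0)}{K_1},\qquad B_j=\sum_{m\ge j}\frac{K_{-m}}{K_1},\qquad E_i=\sum_{d>i}\frac{K_d}{K_1}.$$

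Here $B_j$ and $E_i$ measure the advantages of the beginning and the end of the list. Summing them gives

$$V/K_1=(D-B_1)+\sum_{i\ge1}E_i-\sum_{j\ge1}B_j .$$

As $L\to\infty$, primacy matches or exceeds recency exactly when $B_1\ge E_1$. Primacy thus compares the heights of the two advantages, whereas the drift involves their areas.

## 4. INVERTED U IN RECALL, AND FORWARD VS. BACKWARD RECITAL

For $\beta\le\beta_2$, let $\theta_1\le\theta_2$ be the roots of $\beta\delta\hat K(\theta)=\alpha$. Put $\theta^+=\theta_2$ and $\theta^-=-\theta_1$.

**Theorem 1** (*Cue Strength vs. List Length*). Let the associations be those of the bare field, and fix the recall gain $\beta$.

(I) If $\beta\le\beta_2$, the network returns to rest after any cue, and every cue $a>a_L^\pm$ belongs to $R_L^\pm$. With $\nu=\frac12$ for $\beta<\beta_2$ and $\nu=3$ for $\beta=\beta_2$,

$$a_L^\pm\asymp\begin{cases}1,&\theta^\pm<0,\\ L^{\nu+1},&\theta^\pm=0,\\ L^\nu e^{\theta^\pm L},&\theta^\pm>0.\end{cases} \tag{5}$$

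(II) If $\beta>\beta_2$ and $L$ is large, each of $R_L^\pm$ is empty or has diameter at most $Ce^{-cL}$.

Both roots are negative exactly when $V>0$ and $\beta>\beta_1$. Both are positive exactly when $V<0$ and $\beta>\beta_1$. This yields the following.

**Corollary 1** (*One Direction Only*). An interval of cues of positive length produces forward recital for all $L$ if and only if $V>0$ and $\beta_1<\beta\le\beta_2$. The same holds for backward recital with $V<0$.

That is, recall has an inverted U in the gain. With too little gain, activity fails to cross a long list. With too much, it fails to die out unless the cue is finely tuned. At $\beta=\beta_1<\beta_2$, the favored direction requires a cue of order $L^{3/2}$. When $V=0$ the window closes, and at $\beta=\beta_1=\beta_2$ both directions require a cue of order $L^4$.

**Theorem 2** (*Direction vs. Threshold*).

(I) $V>0$ for all sufficiently small $\Gamma$. If $q\le1/(1+e^{\alpha\lambda/2})$, then $V>0$ for all $\Gamma$.

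(II) If $q\ge\frac12$ and $N=\lfloor q/(1-q)\rfloor$, then $V<0$ throughout the nonempty range $Aq^N\le\Gamma<\chi^*$.

(III) Let $h=\alpha\tau$. There is an absolute constant $h_0>0$ such that, for $h<h_0$ and every pulse $J$, $V$ has exactly one zero $\Gamma^*$, and $B_1\ge E_1$ implies $V<0$. More precisely, as $h\to0$, uniformly in $J$,

$$\Gamma^*\sim\frac{2Ah}{\log^2h},\qquad\text{whereas }B_1\ge E_1\text{ requires }\ \Gamma\ge(1-o(1))\frac{Ah}{2\log(1/h)}.$$

By (I), the constant $\frac12$ in (II) is sharp for brief pulses. By (III), at rapid presentation no threshold and no fixed gain give both primacy and robust forward recital of long lists.

The bare field ignores feedback during learning, although recall depends on feedback. The next theorem uses the same gain in both stages. Put $H=\int[\chi-\Gamma]^+dt$.

**Theorem 3** (*Learning with Feedback*). Suppose that $q>\frac12$ and that $\chi$ attains its maximum at a single time. There are $\theta_*>0$ and a nonempty open interval of numbers $b$ with the following property. Fix $b$, take $\Gamma$ sufficiently close to $\chi^*$, and let $\beta\delta=b/H$. Let the list be learned by the full system (1)–(2) and recalled with the same $\beta$. Then all cues above a bound independent of $L$ produce backward recital, while forward recital requires $a>e^{\theta_*(L-1)}$.

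Two further facts show that recall in one direction is not peculiar to the weights (3), and explain why the associations are frozen.

**Proposition 1** (*Arbitrary Associations*). Let $z$ be any fixed irreducible nonnegative matrix for which the network returns to rest after every cue at every cell. Put $F_{jk}=1$ if the cue $a$ at $v_j$ makes $v_k$ fire, and $F_{jk}=0$ otherwise. Then the spectral radius of $F$ is at most $a$. In particular, at most $aL$ ordered pairs of items evoke each other.

**Proposition 2** (*Learning During Recall*). Start from the bare-field associations, but let (2) remain active during recall. For every fixed $\beta>0$, the set of cues producing forward recital is empty or has diameter at most $Ce^{-cL}$.

## 5. PROOFS OF GAIN-DEPENDENT FACTS

Measure time in units of $1/\alpha$ and traces in units of $\Gamma$. A recall trial then obeys

$$\dot x_k=-x_k+\sum_js_j(t-\tau)W_{jk},\qquad s_j=[x_j-1]^+, \tag{6}$$

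where $W=\beta z/\alpha$. For the bare field, $W_{jk}=W_{k-j}$ with $W_d=\beta\delta K_d/\alpha$. Backward trials become forward trials on replacing $d$ by $-d$, and the proof of Theorem 1 covers both kernels.

Stepping through time intervals of length $\tau$ shows that solutions are nonnegative and increase with the weights and the initial data. The same argument gives comparison with sub- and supersolutions.

**Lemma 2** (*Order of Firing*). Suppose that, to the right of the diagonal, each row of $W$ decreases strictly until it reaches zero and then stays zero. If $v_1$ is cued and $v_L$ fires, then all cells fire, in strict order.

*Proof.* Let $t_k$ be the first firing time of $v_k$. Clearly $t_1=0<t_2$. Fix $2\le k<L$ and put $t^*=\min_{i\ge k}t_i<\infty$. Until $t^*$, the cells $i\ge k$ are driven only by cells $j<k$. Hence for $i>k$, either $x_i(t^*)=0$ or $x_i(t^*)<x_k(t^*)\le1$. Therefore $t_i>t^*=t_k$. ∎

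**Lemma 3** (*Runaway*). Let $W'$ be an irreducible principal submatrix of $W$ with spectral radius $\rho>1$. There is $X>1$, depending only on $W'$ and $\tau$, such that the network does not return to rest if a trace in this block reaches $X$.

*Proof.* Choose $\psi>0$ with $\psi W'=\rho\psi$, scaled so that $\psi_j-1\ge\psi_j/\rho$ for all $j$. Then $\psi$ is a constant subsolution.

Since $\dot x_j\ge-x_j$, the inequality $x_j(t_0)\ge X$ implies

$$x_k(t_0+\tau+1)\ge(1-e^{-1})W_{jk}(X/e-1).$$

Iterate this along paths in the block. For large $X$, all traces in the block exceed $\psi$ on a common interval of length $\tau$, and hence remain at least $\psi$ forever. ∎

Now let $\beta\le\beta_2$, and let $\theta$ be the larger root of $\hat W(\theta)=\sum W_de^{\theta d}=1$. Consider the random walk $S_n$ with $S_0=1$ and step law $P(\xi=d)=W_de^{\theta d}$. Its mean step $\mu$ is positive if $\beta<\beta_2$ and zero if $\beta=\beta_2$. Let $\sigma^2$ be the variance of a step. By Lemma 1, steps $\pm1$ have positive probability, and each tail is either finite or geometric.

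Let $p_n(k)$ be the probability that $S_n=k$ and the walk has not left $[1,L]$. Let $g(j)$ be the expected number of visits to $L$ before leaving $[1,L]$, starting from $j$. Write

$$\langle u\rangle_n=(1+|u|/\sqrt n)^{-3}.$$

We use three classical facts about such walks.⁽⁹˒¹⁰⁾ First, $\sup_kP(S_n=k)\le Cn^{-1/2}$. Second, if $\mu=0$ and $\zeta$ is the first time that $S_n\le0$, then $P(\zeta>n)\le Cn^{-1/2}$. Third, if $\mu>0$, then $P(\zeta=\infty)>0$. The next lemma follows from these by standard path splitting.

**Lemma 4.** For $n\ge1$:

(i) $p_n(k)\le Cn^{-1/2}\langle k-n\mu\rangle_n$.

(ii) If $\mu=0$, then $p_n(k)\le Cn^{-1}\langle k\rangle_n\le Ck^{-2}$ and $p_n(L)\le Cn^{-3/2}\langle L\rangle_n\le CL^{-3}$.

(iii) $g(j)\le C$ for all $j$. Also $g(1)\ge c$ if $\mu>0$, and $g(1)\ge c/L$ if $\mu=0$.

*Proof.* We have $E|S_n-1-n\mu|^3\le Cn^{3/2}$, which settles (i) and (ii) for $n\le2$. Let $n\ge3$.

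(i) Cut the path into halves. If $S_n=k$, one half deviates from its mean by at least $|k-1-n\mu|/2$. Apply Markov's inequality to that half and the first classical fact to the other. This bounds $P(S_n=k)$ itself.

(ii) Optional stopping gives

$$E[S_n^2;\zeta>n]\le1+\sigma^2E\min(n,\zeta)\le C\sqrt n.$$

By the Cauchy–Schwarz inequality, $E[S_n;\zeta>n]\le C$. Taylor's formula gives $E([s+\xi]^+)^3\le s^3+Cs$ for $s\ge1$, and so $E[S_n^3;\zeta>n]\le Cn$. Therefore

$$P(\zeta>n,\ S_n\ge u)\le Cn^{-1/2}\langle u\rangle_n,\qquad u\ge0. \tag{7}$$

Cut a path ending at $k$ into halves. Either the first half ends at height at least $k/2$, or the second advances at least $k/2$. Using (7) on the first half and the bound in (i) on the second gives the estimate of $p_n(k)$.

Cut a path ending at $L$ into thirds. Read backward, the last third $L+1-S_{n-i}$ is a copy of the walk, started at $1$ and required to stay positive. It is independent of the earlier steps. The final heights of the two outer pieces and the advance of the middle piece sum to $L+1$, so one of them exceeds $L/3$. Each piece contributes a factor $Cn^{-1/2}$, and that one also contributes $\langle L\rangle_n$.

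(iii) Each visit to $L$ is the last with probability at least $P(\xi=1)$. Hence $g(j)\le C$.

By the form of the tails, the conditional mean overshoot over any level is at most some $C_0$. Fix an integer $m\ge2C_0$. We may assume $L>m$. Let $p$ be the probability that the walk leaves $[1,L-m]$ on the right. Wald's identity gives $1\le(L+C_0)p$, and for $\mu>0$ we also have $p\ge P(\zeta=\infty)$. Given such an exit, the walk lands in $(L-m,L]$ with probability at least $\frac12$. Fewer than $m$ unit steps then take it to $L$. Thus $g(1)\ge cp$. ∎

**Proof of Theorem 1.** By Lemmas 1 and 2, a trial is a recital exactly when $v_L$ fires and the network returns to rest. There are five steps.

*Step 1: The linear response.* Replacing $s_j$ by $x_j$ in (6) gives the solution $a\phi$, where

$$\phi_k(t)=\sum_{n\ge0}(W^n)_{1k}\,\pi_n(t)=e^{-\theta(k-1)}\sum_{n\ge0}p_n(k)\pi_n(t). \tag{8}$$

Here $\pi_n(t)=e^{-(t-n\tau)}(t-n\tau)^n/n!$ for $t\ge n\tau$, and $\pi_n(t)=0$ otherwise.

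Consider a process that alternates unit-mean exponential waits with transits of length $\tau$. Then $\pi_n(t)$ is the probability that at time $t$ it is waiting after exactly $n$ transits. Hence $\sum_n\pi_n(t)\le1$. As a function of $t$, $\pi_n$ is a probability density with mean $n(1+\tau)+1$ and variance $n+1$.

We have $x\le a\phi$. Since $\sum_np_n(k)<\infty$, (8) shows that the network returns to rest.

The difference $e=a\phi-x$ satisfies $\dot e\le-e+(e(t-\tau)+\mathbf 1)W$. It therefore stays below the constant row vector $\mathbf 1\sum_{n\ge1}W^n$. Thus

$$a\phi_L-G_L+1\le x_L\le a\phi_L,\qquad G_L=\sum_{j=1}^Le^{-\theta(L-j)}g(j). \tag{9}$$

We claim that

$$\max_t\phi_L(t)\asymp L^{-\nu}e^{-\theta L}. \tag{10}$$

The upper bound holds because $\sup_np_n(L)\le CL^{-\nu}$ by Lemma 4.

For the lower bound, recall that $\sum_np_n(L)=g(1)$. If $\mu>0$, the terms with $|n\mu-L|>M\sqrt L$ sum to at most $C/M$. If $\mu=0$, the terms with $n>ML^2$ sum to at most $C/(L\sqrt M)$. For a large fixed $M$, the remaining terms therefore carry at least half of $g(1)$.

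By Chebyshev's inequality, the corresponding densities $\pi_n$ each put half their mass in one common interval. Its length is $O(\sqrt L)$ if $\mu>0$ and $O(L^2)$ if $\mu=0$. Averaging (8) over this interval and using Lemma 4(iii) proves (10).

If $\theta>0$, then $G_L\le C$, and (9) and (10) give (5). If $\theta=0$, then $G_L\le CL$, and they give the upper bound in (5).

*Step 2: The case $\theta<0$.* By (10), there is a length $m\ge2$ for which $\max\phi_m\ge2$. Choose $a_0\ge G_m$ so large that the cue $a_0$ fires the last cell of every list of length at most $m$.

In a longer list, suppose that $x_j$ reaches $a_0$ and that $j+m-1\le L$. By (9) and comparison with the block $v_j,\dots,v_{j+m-1}$, the trace $x_{j+m-1}$ later reaches $a_0$. Repeating this, and finishing with a shorter block if necessary, shows that $v_L$ fires. Hence $a_L\le a_0$.

The two remaining lower bounds use the fact that a threshold acts as a constant drain on a firing cell. The barriers below are of the kind familiar for diffusion with strong absorption.⁽¹¹⁾

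*Step 3: The case $\theta=0$, $\mu>0$.* By Chebyshev's inequality, the $\pi_n(t)$ with $n\le t/(2+2\tau)$ sum to at most $C/t$. Lemma 4(i) and (8) then give $x_k(t)\le Ca/\sqrt t$ for $t\ge1$. So after time $t_0=a^{2/3}$, all traces are at most $Ct_0$. Put

$$t_1=t_0+\tau+(1+\tau)Ct_0,\qquad U(t)=1+\frac{[t_1-t]^+}{1+\tau}.$$

Then $\dot U\ge-U+[U(t-\tau)-1]^+$, and $U$ dominates all traces on $[t_0,t_0+\tau]$. The column sums of $W$ are at most $1$, so $U$ dominates them thereafter. No cell fires after $t_1\le Ca^{2/3}$.

Before $t_1$, only terms with $n\le t_1/\tau$ occur in (8). If $a\le cL^{3/2}$ with $c$ small, these terms have $n\mu\le L/2$, and so $p_n(L)\le Cn/L^3\le C/L^2$. Thus $x_L\le Ca/L^2<1$ for large $L$, and $v_L$ never fires.

*Step 4: The case $\theta=0$, $\mu=0$.* Let $a\le cL^4$ with $c$ small and $L$ large. Put

$$Y_k=1+\frac{(L-k)^2}{2\sigma^2}.$$

For $L/4<j\le L/2$, Lemma 4(ii) gives $x_j\le Ca/L^2\le Y_j$ at all times. All traces are at most $a$. Hence the cells $j\le L/4$ supply at most $aP(\xi\ge L/4)\le\frac12$ to any cell $k>L/2$. Since $\mu=0$,

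$$\sum_j(Y_j-1)W_{k-j}\le\frac{(L-k)^2+\sigma^2}{2\sigma^2}=Y_k-\tfrac12 .$$

Induction over time intervals of length $\tau$ now gives $x_k\le Y_k$ for all $k>L/2$. In particular, $x_L\le1$. This completes (I).

*Step 5: The case $\beta>\beta_2$.* Let $\rho=\min\hat W>1$ be attained at $\theta'$. The step law $W_de^{\theta'd}/\rho$ has mean zero, so its walk is recurrent.⁽¹⁰⁾ For some $n$, its return probability at step $n$ must therefore exceed $\rho^{-n}$.

This says that the closed paths of length $n$ from a given point of $\mathbb Z$ have total $W$-weight greater than $1$. The same is true within a large finite block, which thus has spectral radius greater than $1$. For large $L$ every cell lies in a translate of this block. By Lemma 3, all traces in a recital are then bounded by some $X>1$ independent of $L$.

Let $x$ and $x'$ be recitals with cues $a$ and $a'=(1+\eta)a$, where $\eta>0$. Put $r=X/(X-1)$, so that $x_j\ge rs_j$. Put $f_k^{(m)}=a\sum_{n<m}(W^n)_{1k}$. We show that for all $m\ge0$,

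$$x_k'(t)-x_k(t)\ge\eta r^m\big(x_k(t)-f_k^{(m)}\big). \tag{11}$$

For $m=0$ this holds because $(1+\eta)x$ is a subsolution. Assume it for $m$. Then

$$s_j'-s_j\ge\eta r^{m+1}\big(s_j-f_j^{(m)}\big).$$

Indeed, where $x_j>1$ this follows from (11), and elsewhere the right side is nonpositive. Substituting into the integrated form of (6) gives

$$x_k'-x_k\ge\eta r^{m+1}\big(x_k-a\mathbf 1_{k=1}-(f^{(m)}W)_k\big),$$

which is (11) for $m+1$.

Now $(W^n)_{1L}\le\hat W(\tau/2)^ne^{-\tau(L-1)/2}$ and $a\le X$. So $f_L^{(m)}\le\frac12$ for $m=\lfloor cL\rfloor$, with $c$ small and $L$ large. At a time when $x_L>1$, (11) gives $X\ge\eta r^m/2$. Thus $a'-a\le2X^2r^{-m}$, which proves (II). ∎

**Proof of Proposition 1.** By Lemma 3, $W$ has spectral radius at most $1$. Choose a column vector $\psi>0$ with $W\psi\le\psi$, and cue $v_j$. All signals vanish after a finite time, so (6) can be integrated over $[0,\infty)$:

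$$\int x_k=a\mathbf 1_{k=j}+\sum_iW_{ik}\int s_i .$$

Multiplying by $\psi_k$ and summing gives $\sum_k\psi_k\int\min(x_k,1)\le a\psi_j$. A cell that fires has $\int\min(x_k,1)\ge1$, because $\dot x_k\ge-x_k$. Hence $F\psi\le a\psi$, which proves the first claim.

The symmetric matrix $\min(F_{jk},F_{kj})$ also has spectral radius at most $a$, so its entries sum to at most $aL$. ∎

**Proof of Proposition 2.** The weights in (6) are now $W_{k-j}+u_{jk}$, where $\dot u_{jk}=\delta's_j(t-\tau)x_k$, $u_{jk}(0)=0$ and $\delta'>0$. Comparison still holds.

Suppose that one trace becomes very large. As in Lemma 3, that trace and a neighboring one are both large on a common interval of length $\tau+1$. Their mutual weights then exceed $2$, after which both traces remain at least $2$. So all traces in a recital are bounded by some $X>1$ independent of $L$.

Use the notation of Step 5, and let $d_0$ be the largest $d$ with $K_d>0$. Again $x'\ge(1+\eta)x$. Suppose that $x_j'\ge(1+\eta')x_j$ for all $j\ge i$. Then $s_j'\ge(1+r\eta')s_j$ for these $j$.

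For $k\ge i+d_0$, the variables $(x_k,u_{\cdot k})$ solve a cooperative linear system with zero initial data. Its couplings are at least as large in the primed solution. Its source $\sum_js_j(t-\tau)W_{k-j}$ is larger by a factor of at least $1+r\eta'$. Hence $x_k'\ge(1+r\eta')x_k$.

Iterating up to $v_L$ gives $\eta r^{\lfloor(L-1)/d_0\rfloor}\le X$. Since $a\le X$, the claim follows. ∎

## 6. PROOFS OF THRESHOLD-DEPENDENT FACTS

**Proof of Theorem 2.** Scale so that $\alpha=A=1$ and $\tau=h$. By (3),

$$V(\Gamma)=\int_0^\infty[\chi-\Gamma]^+w\,dt,\qquad w(t)=\sum_dd\,\chi(t-(d-1)\tau).$$

For $t=m\tau+s$ with $m\ge0$ an integer and $0\le s<\tau$,

$$w(t)=(m+1)\chi(s)+e^{-s}\sum_{i\ge1}(m+1-i)q^i.$$

Since $0\le\chi(s)\le e^{-s}$,

$$\frac{qe^{-s}}{1-q}\Big(m-\frac q{1-q}\Big)\le w(t)\le\frac{e^{-s}}{1-q}\Big(m+1-\frac q{1-q}\Big), \tag{12}$$

and the upper bound is strict for $s<\lambda$.

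(I) Put $K_d^0=\int\chi(t)\chi(t-(d-1)\tau)\,dt$ for every integer $d$, including $0$. This sequence is symmetric about $d=1$. So $V(0)=\sum_dK_d^0>0$, and $V$ is continuous at $0$ by dominated convergence. For the second claim, Lemma 1 gives

$$V\ge K_1-\frac{K_{-1}}{(1-q)^2}>K_1\Big(1-\frac{q^2e^{\lambda}}{(1-q)^2}\Big)\ge0 .$$

(II) By (12), $w\le0$ on $[0,N\tau)$ and $w<0$ on $[0,\lambda)$. If $\Gamma\ge q^N=\chi(N\tau)$, the signal $[\chi-\Gamma]^+$ vanishes after $N\tau$. It is positive somewhere in $(0,\lambda)$, because $\chi$ attains its maximum in $[0,\lambda]$. Hence $V<0$. The range is nonempty since $\chi(N\tau)<\chi(\lambda)$.

(III) All error terms below are uniform in $J$. By (12),

$$h^2w(t)=t-1+O(h(1+t)).$$

The sum $\sum_d\chi(t-d\tau)$ lies between $q^2/(1-q)$ and $1/(1-q)$, and $q\le\int\chi\le1$. So $hV(0)=1+O(h)$.

Put $T=\log(1/\Gamma)$. We use $V(\Gamma)=V(0)-\int\min(\chi,\Gamma)\,w$, the equality $\chi(t)=e^{-t}$ for $t\ge h$, and

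$$\int_0^\infty\min(e^{-t},\Gamma)(t-1)\,dt=\tfrac12\Gamma T^2.$$

For $T\ge\frac12$ these give

$$h^2V=(1+O(h))\,h-(1+O(h))\,\tfrac12\Gamma T^2. \tag{13}$$

For small $h$, therefore, $V<0$ when $\frac12\le T\le3$. Also $V<0$ when $T\le\frac12$, by (II), since $q^N\to1/e$. For $T\ge3$, the locally Lipschitz function $V$ satisfies, almost everywhere,

$$-h^2V'(\Gamma)=h^2\int_{\chi>\Gamma}w=\tfrac12T^2-T+O(hT^2)>0 .$$

So $V$ has exactly one zero, and is negative above it. By (13), $\Gamma^*\log^2\Gamma^*\sim2h$, whence $\Gamma^*\sim2h/\log^2h$.

Now suppose that $B_1\ge E_1$. By the symmetry of $K^0$,

$$\sum_{d\ge2}K_d\le\sum_{d\le-1}K_d\le\sum_{d\le-1}K_d^0=\sum_{d\ge2}K_d^0-K_0^0 .$$

Also $K_0^0\ge\int_\tau^\infty qe^{-2t}dt=q^3/2$. Therefore

$$\frac{q^3}2\le\sum_{d\ge2}(K_d^0-K_d)\le\frac1{1-q}\int\min(\chi,\Gamma)\le\frac{\Gamma(1+T)}{1-q}.$$

Since $\Gamma(1+T)$ increases with $\Gamma$, we obtain $\Gamma\ge(1-o(1))\,h/(2\log(1/h))$. This exceeds $\Gamma^*$ for small $h$. ∎

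**Proof of Theorem 3.** We return to the original units. Let $t_p\le\lambda$ be the time of the maximum of $\chi$. Put $K_0^*=0$ and $K_d^*=\chi(t_p-(d-1)\tau)$ for $d\ne0$. Since $q>\frac12$,

$$\sum_ddK_d^*=\chi(t_p)-Ae^{-\alpha t_p}\frac{q^2}{(1-q)^2}<0 .$$

So $\hat K^*$ has its minimum at some $\theta_*>0$. Fix $b$ with

$$b\hat K^*(\theta_*)<\alpha<b\hat K^*(0). \tag{14}$$

We first bound the effect of feedback on learning, uniformly in $L$. Put

$$\kappa=2bHe^{\alpha\tau},\qquad\bar\chi(t)=e^{\kappa\lceil t/\tau\rceil}\chi(t),\qquad\bar H=\int[\bar\chi-\Gamma]^+dt.$$

As $\Gamma\uparrow\chi^*$, $\kappa\to0$. Eventually $qe^{3\kappa}<1$ and $Aqe^{2\kappa}<\Gamma$, so that $\bar\chi>\Gamma$ only within $(0,\tau)$. Moreover,

$$0\le\bar H-H\le(e^\kappa-1)\chi^*\,\big|\{\chi>e^{-\kappa}\Gamma\}\big|=o(H),$$

because the set on the right shrinks to $t_p$. Hence $\beta\delta\bar H^2e^{\alpha\tau}\le\kappa$ for $\Gamma$ close to $\chi^*$. We claim that then, during learning,

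$$\chi(t-(k-1)\tau)\le x_k(t)\le\bar\chi(t-(k-1)\tau). \tag{15}$$

The lower bound is clear. Assume the upper bound up to time $j\tau$. During $[j\tau,(j+1)\tau]$ the only possible signal is $[x_j(t-\tau)-\Gamma]^+$. It vanished earlier, and its integral is at most $\bar H$. (If $j=0$ or $j>L$, there is no signal.)

Since $e^{\alpha t}x_k$ is nondecreasing, (2) gives $z_{jk}(t)\le\delta\bar He^{\alpha\tau}x_k(t)$ on this interval. By Gronwall's inequality, feedback during the interval multiplies $x_k$ by at most $\exp(\beta\delta\bar H^2e^{\alpha\tau})\le e^\kappa$. This proves (15).

Thus the network returns to rest after learning, and

$$\delta K_{k-j}\le z_{jk}(\infty)\le\delta\bar K_{k-j},$$

where $\bar K$ is defined by (3) with $\bar\chi$ in place of $\chi$. Both kernels vanish for $d\ge2$. For $d\le-1$ they are geometric, with ratios $q$ and $qe^\kappa$. Divided by $H$, both converge termwise to $K^*$. So (14) gives, for $\Gamma$ close to $\chi^*$,

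$$\beta\delta\sum_d\bar K_de^{\theta_*d}<\alpha<\beta\delta\hat K(0). \tag{16}$$

By the first inequality, the matrix $W_{jk}e^{\theta_*(k-j)}$ has row sums less than $1$. The series $\sum_nW^n\pi_n(t)$ of Step 1 bounds the response for any nonnegative $W$. It shows that the network returns to rest after every cue. It also shows that $x_L\le a\Gamma e^{-\theta_*(L-1)}$ in a forward trial.

By (16) and $K\le\bar K$, both roots of $\beta\delta\hat K=\alpha$ are positive. By Theorem 1 and comparison, all cues at $v_L$ above a fixed bound make $v_1$ fire.

It remains to check the order of firing. During learning, from time $(k+2)\tau$ onward, the cells $v_k$ and $v_{k+1}$ receive no input. They receive the same signals, along associations that start at zero. They therefore obey the same homogeneous linear equations, and $x_k/x_{k+1}$ stays constant. By (15), this constant is at most $qe^{3\kappa}<1$. Hence $z_{jk}(\infty)<z_{j,k+1}(\infty)$ for $j\ge k+2$, and Lemma 2 applies to the reversed list. ∎

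## 7. PARAMETRIC EXAMPLES

**No remote forward associations.** If $\Gamma\ge Aq$, then $K_d=0$ for $d\ge2$. With $\omega=K_{-1}/K_1$,

$$\frac{\hat K(\theta)}{K_1}=e^\theta+\frac{\omega}{e^\theta-q}.$$

The minimum is $q+2\sqrt\omega$, attained at $e^\theta=q+\sqrt\omega$. The drift is backward exactly when $q+\sqrt\omega>1$. By Lemma 1, $\omega\ge q^2$. So (8) shows that forward recital at any gain $\beta\le\beta_2$ requires $a>(2q)^{L-1}$.

For $q=0.8$, forward recital of the 26 letters of the alphabet at such a gain needs a cue more than $10^5$ times the threshold. In the limit of brief pulses $\omega=q^2$, and the window for backward recital at this $q$ has $\beta_2/\beta_1=1.75$.

**The parameters of Grossberg and Pepe.** The first computer study in Ref. 2 uses $\alpha=\tau=3\pi/16$, so that $q\approx0.707$ and $N=2$. By Theorem 2 and Corollary 1, under condition (a) that network has a window of gains for forward recital at low thresholds. For $A/2\le\Gamma<\chi^*$, it has a window for backward recital only.

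## REFERENCES

1. S. Grossberg, On the serial learning of lists, *Math. Biosci.* **4**:201 (1969).
2. S. Grossberg and J. Pepe, Spiking threshold and overarousal effects in serial learning, *J. Stat. Phys.* **3**:95 (1971).
3. T. Haga and T. Fukai, Recurrent network model for learning goal-directed sequences through reverse replay, *eLife* **7**:e34171 (2018).
4. M. Farrell and C. Pehlevan, Recall tempo of Hebbian sequences depends on the interplay of Hebbian kernel with tutor signal timing, *Proc. Natl. Acad. Sci. USA* **121** (2024).
5. G. Faye, G. Fouilhé, and R. VanRullen, Mathematical derivation of wave propagation properties in hierarchical neural networks with predictive coding feedback dynamics, arXiv:2304.05676 (2023).
6. A. Alamia, L. Dalliès, G. Faye, and R. VanRullen, Wave propagation phenomena in nonlinear hierarchical neural networks with predictive coding feedback dynamics, arXiv:2505.09199 (2025).
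7. G. Faye and Z. P. Kilpatrick, Threshold of front propagation in neural fields: An interface dynamics approach, arXiv:1801.05878 (2018).
8. P. Huerre and P. A. Monkewitz, Local and global instabilities in spatially developing flows, *Annu. Rev. Fluid Mech.* **22**:473 (1990).
9. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley (1971), Chapters XII and XVIII.
10. F. Spitzer, *Principles of Random Walk*, 2nd ed., Springer (1976).
11. L. C. Evans and B. F. Knerr, Instantaneous shrinking of the support of nonnegative solutions to certain nonlinear parabolic equations and variational inequalities, *Illinois J. Math.* **23**:153 (1979).
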